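# Lloyd's k-Means Algorithm Never Finds the Clusters in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-means algorithm is known to freeze on a noisy two-component Gaussian Mixture Model (GMM) when the dimension $d$ is of order $n^3$, where $n$ is the number of samples. We prove that it already fails when $d$ is any fixed positive multiple of $n$. For any fixed number of clusters and any fixed separation, however large, every partition that the algorithm ever visits from a random or k-means++ initialization is asymptotically independent of the true labels. There is no restriction on the number of iterations. The result also covers versions that update one sample at a time, and it includes settings where spectral clustering labels 99% of the samples correctly.

## 1 Introduction

Lloyd's k-means algorithm [1] is a standard way to cluster data. It assigns each sample to the nearest centroid, recomputes the centroids, and repeats. The simplest test of the method is a mixture of well-separated spherical Gaussians, with a random or k-means++ [2] initialization.

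Silva-Sánchez and Lederman [3] identified a reason for it to fail this test: each sample pulls its own centroid toward itself. They considered two classes, with center variance $\tau^2$ and noise variance $\sigma^2$. When $\sigma^2$ exceeds about $n\tau^2/2$ and $d\gtrsim n^3$, they showed that almost every partition is a fixed point. Lederman et al. [4] showed that Hartigan's algorithm avoids these fixed points; see also [5]. The discussion in [3] asks what happens at lower noise and dimension, where the algorithm does move.

Informally, our answer is that it moves and learns nothing. Fix $d/n>0$, as small as desired, and fix the distance between the centers in units of $\sigma$, as large as desired. As $n\to\infty$, the output is no more accurate than a random guess (Theorem 2.8). For random partitions, this extends the known failure from $d\gtrsim n^3$ to all $d\ge cn$ and $\sigma^2\ge cn\tau^2$, for every $c>0$ and any number of classes (Corollary 2.11).

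The clustering problem itself is easy at large separation. Spectral clustering succeeds [6]. Lloyd's algorithm succeeds from a sufficiently accurate initialization, and a random initialization scheme works for two symmetric classes at separation $\gtrsim\sigma d^{1/4}$ [7]. Randomly initialized Expectation Maximization (EM) succeeds for two symmetric classes when $n\gtrsim d\log^3d$ [8].

Existing lower bounds for iterative methods in spiked models cover a bounded [9] or logarithmic [10] number of matrix–vector products. They cannot determine the output of Lloyd's algorithm, which may run much longer. The power method, for instance, is uninformative for any bounded number of iterations and then succeeds.

We therefore measure time by how far the partition moves. The self-influence found in [3] bounds the total movement. We then show that bounded movement cannot reveal the centers, however many iterations it is spread over. The main step is to exchange the true labels of two samples without changing any decision of the algorithm. The proof borrows the potential argument from the smoothed analysis of k-means [11], Gaussian conditioning [12], Stein's exchangeable pairs [13], and the log-Sobolev argument of Bauerschmidt and Bodineau [14].

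Section 2 develops the result, and Section 3 discusses its scope. Appendices A–C contain the normalization, notation and standard facts. Appendix D contains the proofs, and Appendix E treats $d\gg n$ and Hartigan's algorithm.

## 2 Analytical Apparatus

### 2.1 The Algorithm Makes Linearly Many Reassignments

Fix $K,k\ge2$ and $\Lambda\ge 1$. Let the centers $\mu_1,\dots,\mu_K$ be i.i.d. $N(0,\tau^2I_d)$ and the true labels $y_i$ be i.i.d. uniform on $[K]$. The samples are $x_i=\mu_{y_i}+\xi_i$, with independent noise $\xi_i\sim N(0,\sigma^2I_d)$. Unless stated otherwise, $n\to\infty$ with
$$\Lambda^{-1}\le d/n\le\Lambda,\qquad \Lambda^{-1}\le s:=d\tau^2/\sigma^2\le\Lambda. \tag{1}$$
The squared distance between two centers is $(2+o(1))s\sigma^2$. After rescaling and translating the data (Appendix A), we have $\sigma=1$ and
$$x_i=M\zeta_i+\xi_i .$$
Here $M\in\mathbb R^{d\times(K-1)}$ has i.i.d. $N(0,1/d)$ entries, and $\zeta_i$ is the vertex of a centered regular simplex that encodes $y_i$.

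At time $t$ the algorithm holds an assignment $z^t$ to at most $k$ clusters $S_a^t$, with sizes $n_a^t$, sums $\Sigma_a^t$ and centroids $\hat\mu_a^t$. Each *active* sample is assigned to its nearest centroid, with ties going to the smallest index. The centroids are then recomputed, and empty clusters are discarded.

The *schedule* of active samples may be any function of $z^0,\dots,z^t$ and of independent randomness. Lloyd's algorithm activates all samples. Activating one at a time gives the multi-pass form of MacQueen's algorithm [15].

We allow two kinds of initialization.

* **Partition.** The pairs $(z_i^0,y_i)$ are i.i.d. with uniform marginals, independent of the centers and noise. The *bias* $\max_{a,\ell}|\Pr(y_i=\ell\mid z_i^0=a)-1/K|$ tends to zero. A uniformly random partition has bias zero.
* **Seeds.** The initial clusters are $k$ distinct single samples, chosen uniformly or by k-means++. All samples are active in the first step.

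Define the *movement* between times $u$ and $t$ by
$$L(u,t)=\sum_{u\le j<t}\ \sum_{a:\,n_a^j>0}\frac{|S_a^j\,\triangle\,S_a^{j+1}|}{n_a^j}.$$
At most $nL(u,t)$ reassignments occur in $[u,t]$. We call $[u,t]$ *$\epsilon$-quiet* if $L(u,t)\le\epsilon$.

**Lemma 2.1.** With high probability, $L(1,\infty)\le C$ for every initialization and schedule. In particular, there are $O(n)$ reassignments in total.

The proof is in Appendix D.2.

### 2.2 Few Samples Are Sensitive to a Small Movement

**Definition 2.2.** Let $\rho=\epsilon^{1/20}$. A vector $x$ with nearest centroid $\hat\mu_a$ is *$\epsilon$-marginal* for a partition if
$$\frac{\min(n_a,n_b)}{n}\big(\|x-\hat\mu_b\|^2-\|x-\hat\mu_a\|^2\big)\le\rho\ \text{ for some }b\ne a,\qquad\text{or}\qquad \max_b|\langle x,\Sigma_b\rangle|>\frac n\rho .$$
Its *displacement* over $[u,t]$ is
$$D_{u,t}(x)=\frac1n\max_{a,\ u\le j\le t}|\langle x,\Sigma_a^j-\Sigma_a^u\rangle| .$$

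**Lemma 2.3.** There is $\epsilon_0>0$ such that, with high probability, (a) and (b) hold for all $\epsilon\le\epsilon_0$ and all $\epsilon$-quiet intervals $[u,t]$.

(a) If $x$ is not $\epsilon$-marginal at time $u$ and $D_{u,t}(x)\le\epsilon^{1/10}$, then the index of its nearest centroid is constant on $[u,t]$.

(b) Among the samples that do not move in $[u,t]$, at most $\epsilon^{5/4}n$ have displacement greater than $\epsilon^{1/5}$.

(c) For every $\kappa>0$ there is $\epsilon>0$ such that, with high probability, every partition into at most $k$ clusters has at most $\kappa n$ samples that are $\epsilon$-marginal.

The proof is in Appendix D.3.

### 2.3 Two Typical Samples Can Exchange Their True Labels

Fix an arbitrary finite time limit $t_{\max}=t_{\max}(n)$. For $u<t_{\max}$, let $\operatorname{next}_\epsilon(u)$ be the largest $t\le t_{\max}$ such that $t=u+1$ or $[u,t]$ is $\epsilon$-quiet. Set $\operatorname{next}_\epsilon(t_{\max})=t_{\max}$.

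We use two scales: a small constant $\gamma$, and $\epsilon_n=1/\log\log n$. The *horizons* are $h_0=0$ and $h_{p+1}=\operatorname{next}_\gamma(h_p)$. Fix $p$ and write $h=h_p$.

The *checkpoints* $0=t_0<\dots<t_q=h$ are the iterates of $\operatorname{next}_{\epsilon_n}$ from $0$ that precede $h$, together with $h$. A *cell* is a maximal set of samples whose assignments agree at every checkpoint. Lemma 2.1 gives $q\le C/\epsilon_n$, so there are at most $(\log n)^C$ cells. Splitting each cell according to $z^{h+1}$ gives the *refined cells*.

Draw $I$ uniformly from $[n]$, and draw $J$ uniformly from the cell of $I$. Given the data, each of $I,J$ is uniform on $[n]$, and $I\ne J$ with high probability. An interval $[t_j,t_{j+1}]$ that is not $\epsilon_n$-quiet is a single step. For each quiet one, define three sets:

* $F_j$ contains the samples that move in the interval.
* $H_j$ contains $F_j$ and the samples that are $\epsilon_n$-marginal at $t_j$.
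* $Z_j$ contains the samples outside $F_j\cup\{I,J\}$ whose displacement over the interval exceeds $2\epsilon_n^{1/5}$ when $x_I,x_J$ are omitted from the sums.

The *neighbors* of the pair are
$$N=\Big(\bigcup_{j:\,\{I,J\}\cap H_j\ne\emptyset}F_j\ \cup\bigcup_{j:\,\{I,J\}\cap F_j\ne\emptyset}(H_j\cup Z_j)\Big)\setminus\{I,J\}.$$
Let $U\subset\mathbb R^d$ be spanned by the cell sums $\sum_{i\in A}x_i$, by $x_I+x_J$, and by the $x_l$ with $l\in N$. Put $\Delta=(x_I-x_J)/\sqrt2$ and $R=\epsilon_n^{-1/4}$.

**Lemma 2.4.** With high probability, the following hold.

(a) $|N|=o(n)$ and $\dim U=o(n)$.

(b) Let $Q$ be any orthogonal map that fixes $U$ pointwise and satisfies $\|Qx_I-x_I\|\le R$. Replacing $x_I,x_J$ by $Qx_I,Qx_J$ changes neither $z^0,\dots,z^{h+1}$ nor $N$.

(c) $\|P_U^\perp\Delta\|^2=(1+o(1))d$.

In other words, $U$ contains the directions in which the algorithm has closely examined the pair.

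**Definition 2.5.** The algorithm is *blind at $h$* if $\|P_UM\|\to0$ in probability.

**Lemma 2.6.** Suppose that the algorithm is blind at $h$.

(a) There is a second dataset $(X',\zeta')$ such that $(X,\zeta)$ and $(X',\zeta')$ are exchangeable given $(M,I,J)$, and such that with high probability:

* the samples and labels outside $\{I,J\}$, the sum $x_I+x_J$, and $z^0,\dots,z^{h+1}$ are the same in both datasets;
* the norms of $x_I,x_J$ and their projections onto $U$ are the same in both;
* $(\zeta'_I,\zeta'_J)=(\zeta_J,\zeta_I)$ and $\|\xi'_I-\xi_I\|+\|\xi'_J-\xi_J\|=o(1)$.

(b) We have $\sum_A|A|\,\|\bar\zeta_A\|^2=o(n)$, where $A$ ranges over the cells. The same holds for the refined cells.

The proofs are in Appendices D.4 and D.5.

### 2.4 A Small Movement Does Not Reveal the Centers

**Proposition 2.7.** There is $\gamma=\gamma(K,k,\Lambda)>0$ such that, for every fixed $p$, blindness at $h_p$ implies blindness at $h_{p+1}$.

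The proof is in Appendix D.6.

*Remark (Intuition).* Between two horizons, the run is decided by a small fraction of the samples. These are too few to estimate the centers, even if they are revealed in full. By Lemma 2.6, what is known about the other samples adds almost nothing. Over the whole run the revealed samples could add up to an informative set, so the proof discards them at each horizon and carries forward only blindness.

### 2.5 Every Partition the Algorithm Visits Is Uninformative

Measure the dependence between an assignment and the true labels by
$$\operatorname{Adv}(z)=\frac1n\sum_{a,\ell}\Big|\,|\{i\in S_a:y_i=\ell\}|-\frac{n_a}{K}\Big| .$$
If $\operatorname{Adv}(z)\to0$, then the empirical mutual information between $z$ and $y$ tends to zero, and every labeling of the clusters has accuracy $1/K+o(1)$.

**Theorem 2.8.** Assume (1). For either kind of initialization and every schedule,
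$$\sup_{t\ge0}\operatorname{Adv}(z^t)\longrightarrow0\qquad\text{in probability.}$$

*Proof.* By Appendix A we may fix $z^0$ and the scheduling rule.

At $h_0=0$ we have $U=X^\top\mathcal V$, where $\mathcal V$ is spanned by the cell indicators and $e_I+e_J$. This space has bounded dimension and is independent of $(M,\zeta,\Xi)$. The $\zeta_i$ are independent and bounded, with means $o(1)$. Hence $\|P_{\mathcal V}\zeta\|=o(\sqrt n)$ and $\|P_{\mathcal V}XM\|=o(\sqrt n)$. With high probability, $\|X^\top v\|\ge\frac12\sqrt d\,\|v\|$ on $\mathcal V$. So the algorithm is blind at $h_0$, and by Proposition 2.7 it is blind at every fixed $h_p$.

We have $L(h_p,h_{p+2})>\gamma$ unless $h_{p+1}=t_{\max}$. By Lemma 2.1, there is a constant $p$ such that $h_p=t_{\max}$ with high probability. At this horizon, Lemma 2.6(b) and Cauchy–Schwarz give $\sum_A\|\sum_{i\in A}\zeta_i\|=o(n)$.

Each cluster at a checkpoint is a union of cells. By (2) below, $\operatorname{Adv}=o(1)$ uniformly over the checkpoints. Every other assignment up to $t_{\max}$ differs from a checkpoint assignment in at most $\epsilon_nn$ samples. Since the sequence $t_{\max}(n)$ was arbitrary, the theorem follows. ∎

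By a union bound, a bounded number of restarts does not help. A small amount of side information does not help either.

**Corollary 2.9.** Assume (1). For every $\kappa>0$ there are $\kappa'>0$ and $n_0$ with the following property. If $n\ge n_0$ and the initial partition has bias at most $\kappa'$, then $\Pr(\sup_t\operatorname{Adv}(z^t)>\kappa)<\kappa$.

*Proof.* A sequence of counterexamples with $n\to\infty$ and vanishing bias would contradict Theorem 2.8. ∎

**Corollary 2.10.** Assume (1), $k=K$, and $s\ge C_1K^2(1+d/n)$ for a large absolute constant $C_1$. With high probability, spectral clustering mislabels at most 1% of the samples. In contrast, the output of Lloyd's algorithm has accuracy $1/K+o(1)$, and its k-means loss exceeds that of the true partition by at least $sn\sigma^2/4$.

*Proof.* The first claim is Fact 5, and the second is Theorem 2.8. The loss of $z$ is $\|X\|_F^2-\|P_zX\|_F^2$, where $P_z$ averages within clusters. Theorem 2.8 gives $\|P_z\zeta\|_F^2=o(n)$ for the output, so $\|P_zX\|_F\le\sqrt K\|\Xi\|+o(\sqrt n)$. For the true partition, $\|P_yX\|_F\ge(1-o(1))\sqrt{sn/2}-\sqrt K\|\Xi\|$. Now use $\|\Xi\|\le2(\sqrt n+\sqrt d)$. ∎

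**Corollary 2.11.** For partition initialization, Theorem 2.8 holds whenever $d\ge n/\Lambda$ and $n\tau^2/\Lambda\le\sigma^2\le\Lambda d\tau^2$, with no upper bound on $d$.

*Proof.* Every subsequence has a further subsequence on which $d/n$ is bounded or tends to infinity. In the first case (1) holds with a larger constant. The second case is Proposition E.1. ∎

## 3 Discussion and Conclusions

The failure found in [3] does not require almost every partition to be a fixed point. Self-influence limits the total movement of the algorithm, and that limit is enough to prevent learning. At fixed separation, no constant number of samples per dimension suffices for randomly initialized k-means. A constant number does suffice for spectral clustering once the separation is large.

The result is asymptotic. We give no convergence rate and report no experiments. The constants deteriorate as $d/n$ decreases or $s$ increases, so the algorithm may still succeed at practical sample sizes with such parameters. The proof uses equal weights and isotropic Gaussian noise. It does not cover EM or the masked GMM of [3].

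For Hartigan's algorithm, the same argument shows that linearly many reassignments are not enough while the clusters have linear size (Proposition E.2). We do not know whether that algorithm satisfies Lemma 2.1, so its final output in this regime remains open.

## References

[1] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory*, 1982.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[3] D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

[4] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[5] M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. *AISTATS*, 2010.

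[6] M. Löffler, A. Y. Zhang and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.*, 2021.

[7] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[8] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935, 2019.

[9] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[10] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[11] D. Arthur, B. Manthey and H. Röglin. Smoothed analysis of the k-means method. *J. ACM*, 2011.

[12] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

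[13] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

[14] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[15] J. MacQueen. Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*, 1967.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.

## A Model and Problem Formulation

Rescaling and translating the data do not change the assignments. We therefore set $\sigma=1$ and subtract $K^{-1}\sum_\ell\mu_\ell$ from every sample. Let the columns of $O\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Put
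$$M=s^{-1/2}[\mu_1,\dots,\mu_K]\,O,\qquad \omega_\ell=\sqrt s\,O^\top e_\ell,\qquad\zeta_i=\omega_{y_i}.$$
Then $x_i=M\zeta_i+\xi_i$. The $\omega_\ell$ have equal norms, sum to zero, and satisfy $\sum_\ell\omega_\ell\omega_\ell^\top=s\,\mathrm{Id}$. For every $S\subset[n]$,
$$\Big\|\sum_{i\in S}\zeta_i\Big\|^2=s\sum_\ell\Big(|\{i\in S:y_i=\ell\}|-\frac{|S|}K\Big)^2,\qquad 
\Big\|\sum_{i\in S}\Big(\zeta_i\zeta_i^\top-\frac sK\mathrm{Id}\Big)\Big\|_F\le C\Big\|\sum_{i\in S}\zeta_i\Big\|. \tag{2}$$

By (3) below, all pairwise squared distances are $(2+o(1))d$ with high probability. Given such data, k-means++ seeds are within total variation $o(1)$ of uniform seeds. It therefore suffices to treat uniform seeds.

Our argument applies to every sequence of fixed initial assignments and scheduling rules, so we may condition on both. The labels are then independent. Their laws depend only on the initial assignment of each sample, and are uniformly within $o(1)$ of the uniform law.

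## B Notation

| Symbol | Description |
|---|---|
| $X,\Xi,\zeta$ | Matrices with rows $x_i,\xi_i,\zeta_i$ |
| $G=XX^\top$ | Gram matrix |
| $X_S,\ G_{SS}$ | Submatrices indexed by $S$ |
| $\bar x_S,\bar\xi_S,\bar\zeta_S$ | Averages over $S$ |
| $P_U,\ P_U^\perp$ | Orthogonal projections onto $U$ and $U^\perp$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $C,c$ | Positive constants depending only on $K,k,\Lambda$ |
| $\eta_n$ | A deterministic sequence tending to zero sufficiently slowly |

"With high probability" means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

## C Preliminaries

**Fact 1** ([16, Theorem 4.6.1]). If $Y$ is an $m\times d$ standard Gaussian matrix, then $\|YY^\top-d\,\mathrm{Id}\|\le C(\sqrt{d(m+u)}+m+u)$ with probability at least $1-2e^{-u}$.

In particular, $M^\top M=\mathrm{Id}+o(1)$. The quantities $\|M\|$, $\|\Xi\|/\sqrt n$ and $\|X\|/\sqrt n$ are at most $C$ with high probability and have bounded moments of all orders. An event of probability $o(1)$ thus contributes $o(1)$ to the expectation of anything bounded by a polynomial in them. We use this without further comment.

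**Fact 2.** For $\xi\sim N(0,I_d)$ and any $a\in\mathbb R^d$, we have $\Pr(\|a+\xi\|\le u\sqrt d)\le(Cu)^d$. This follows by multiplying the volume of the ball by the maximal density.

**Fact 3** ([17, Chapter 5]). A measure $\pi$ satisfies the log-Sobolev inequality LSI($\alpha$) if $\operatorname{Ent}_\pi(\phi^2)\le2\alpha\,\mathbb E_\pi\|\nabla\phi\|^2$ for all smooth $\phi$. This property is preserved under products. It holds for a density $e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}/\alpha$. It implies that every $\lambda$-Lipschitz function is sub-Gaussian with variance proxy $\alpha\lambda^2$.

**Fact 4** ([18, Corollary 1]). The convolution of $N(0,t\,\mathrm{Id})$ with a probability measure supported in a ball of radius $r$ satisfies LSI$\big(6(4r^2+t)e^{4r^2/t}\big)$.

**Fact 5** ([6, Proposition 2.1]). Consider $K$ classes, each of size at least $n/(2K)$, with standard Gaussian noise. There are absolute constants $C',C''$ such that, if the minimal distance $\Delta_0$ between centers is at least $C'K\sqrt{1+d/n}$, then with high probability spectral clustering mislabels a fraction at most $C''K(1+d/n)/\Delta_0^2$.

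## D Proofs

### D.1 Uniform Properties of the Data

**Lemma D.1.** With high probability, the following three bounds hold.

For all $1\le m\le n$ and $|S|\le m$,
$$\|G_{SS}-d\,\mathrm{Id}\|\le C\sqrt{nm\log(en/m)}. \tag{3}$$

For all nonempty $S,S'\subset[n]$,
$$\|\bar x_S-\bar x_{S'}\|^2\ge cn\,\frac{|S\triangle S'|}{|S||S'|}. \tag{4}$$

For every subspace $\mathcal W\subset\mathbb R^n$ spanned by at most $d/4$ coordinate vectors and by the indicators of a partition into at most $e^{\sqrt{\log n}}$ parts,
$$\|X^\top v\|\ge n^{0.49}\|v\|\qquad\text{for all }v\in\mathcal W. \tag{5}$$

*Proof.* For (3), apply Fact 1 to $\Xi_S$ with $|S|=m$ and $u=3m\log(en/m)$, and take a union bound. The terms involving $\zeta_SM^\top$ have norm at most $C\sqrt{nm}$.

For (4), the vector $v=\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$ has $\|v\|^2=|S\triangle S'|/(|S||S'|)$. Apply Fact 2 to $X^\top v/\|v\|$, given $(M,\zeta)$, with a small constant $u$. Then sum over at most $4^n$ pairs.

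For (5), put $u=n^{-0.01}$. The unit sphere of $\mathcal W$ has a $u$-net of size at most $(3/u)^{d/3}$. If (5) fails and $\|X\|\le C\sqrt n$, some net point has $\|X^\top v\|\le Cu\sqrt d$. This has probability at most $(3/u)^{d/3}(Cu)^d\le e^{-cn\log n}$. There are at most $2^ne^{n\sqrt{\log n}}$ subspaces. ∎

Taking $m=2$ in (3) gives $|\langle x_i,x_l\rangle|\le C\sqrt{n\log n}$ for $i\neq l$, and $\|x_i\|^2=d+O(\sqrt{n\log n})$.

### D.2 Proof of Lemma 2.1

For $t\ge1$ the loss is $\|X\|_F^2-\sum_an_a^t\|\hat\mu_a^t\|^2$. It therefore stays in an interval of length $k\|X\|^2\le Cn$. The assignment step does not increase it. By (4), the averaging step decreases it by
$$\sum_an_a^{t+1}\|\hat\mu_a^{t+1}-\hat\mu_a^t\|^2\ge cn\sum_a\frac{|S_a^t\triangle S_a^{t+1}|}{n_a^t},$$
where the sums run over the surviving clusters. A cluster that disappears contributes $1$ to the movement, and this happens fewer than $k$ times. Summing over $t$ proves the lemma. ∎

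### D.3 Proof of Lemma 2.3

In an $\epsilon$-quiet interval we have $n_a^j\le e^\epsilon n_a^u$, so cluster $a$ has at most $2\epsilon n_a^u$ membership changes. Hence
$$\|\Sigma_a^u\|\le C\sqrt{nn_a^u},\qquad\|\Sigma_a^j-\Sigma_a^u\|\le C\sqrt{\epsilon nn_a^u}. \tag{6}$$

**(a)** Write $\|x-\hat\mu_a\|^2=\|x\|^2+\|\Sigma_a\|^2/n_a^2-2\langle x,\Sigma_a\rangle/n_a$. By (6),
$$\frac{n_a^u}{n}\Big|\|x-\hat\mu_a^j\|^2-\|x-\hat\mu_a^u\|^2\Big|\le C\Big(\sqrt\epsilon+D_{u,t}(x)+\frac\epsilon\rho\Big)\le C\rho^2<\frac\rho2 .$$
The normalized gaps at time $u$ exceed $\rho$, so none changes sign. This argument uses only $\|X\|\le C\sqrt n$, so it also applies after two samples are rotated.

**(b)** Fix $a$ and list its at most $2\epsilon n$ membership changes in time order, ordering simultaneous changes arbitrarily. A run of $m$ consecutive changes has a net effect $g\in\{0,\pm1\}^n$, supported on at most $m$ moving samples.

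Put $\phi=m/n$. Let $E$ be a set of at most $m$ nonmoving samples $l$ with $|(Gg)_l|>n\phi^{1/4}$. Since $E$ is disjoint from the support of $g$, (3) gives
$$|E|\,n^2\phi^{1/2}\le Cnm^2\log(e/\phi).$$
For small $\epsilon_0$ this implies $|E|\le m\phi^{1/3}<m$. Thus at most $m\phi^{1/3}$ nonmoving samples exceed the threshold for this run.

Sum this count over all dyadic runs, with $m=1,2,4,\dots$, and over $a$. The total is at most $C\epsilon^{4/3}n\le\epsilon^{5/4}n$. Every initial segment of the list is a union of dyadic runs of distinct lengths. Each remaining nonmoving sample therefore has displacement at most $\sum_m(m/n)^{1/4}\le C\epsilon^{1/4}\le\epsilon^{1/5}$.

**(c)** Since $\sum_i\langle x_i,\Sigma_b\rangle^2\le Cn^3$, at most $C\rho^2n$ samples satisfy the second condition of Definition 2.2. For the first condition, fix $a\ne b$ and put
$$\lambda=\min(n_a,n_b)/n,\qquad \psi_i=\lambda\big(\|x_i-\hat\mu_b\|^2-\|x_i-\hat\mu_a\|^2\big).$$
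By (3) and (4), $c/\lambda\le\|\hat\mu_a-\hat\mu_b\|^2\le C/\lambda$.

*Case $\lambda\ge\rho$.* Fix the partition, and condition on $M$, $\zeta$ and centroids that satisfy this lower bound. Then $(\psi_i)$ is Gaussian with covariance $4\lambda^2\|\hat\mu_a-\hat\mu_b\|^2(\mathrm{Id}-P_z)$, where $P_z$ averages within clusters. On a set $S$ containing at most half of each cluster, this covariance is at least $c\rho\,\mathrm{Id}$. Hence
$$\Pr\big(|\psi_i|\le\rho\text{ for all }i\in S\big)\le(C\sqrt\rho)^{|S|}.$$
For fixed $\kappa'>0$ and large $n$, any set of $\kappa'n$ samples contains such an $S$ with $|S|\ge\kappa'n/3$. A union bound over $k^n$ partitions and $2^n$ sets excludes this when $\rho$ is small.

*Case $\lambda<\rho$.* Let $a'$ be the smaller of the two clusters, and let $b'$ be a largest cluster. Suppose $x_i$ is nearest to $\hat\mu_a$ and $\psi_i\le\rho$. With $g=\lambda(\hat\mu_{b'}-\hat\mu_{a'})$,
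$$\rho\ge\lambda\big(\|x_i-\hat\mu_{a'}\|^2-\|x_i-\hat\mu_{b'}\|^2\big)=\lambda\|\hat\mu_{a'}-\hat\mu_{b'}\|^2+2\langle x_i-\hat\mu_{b'},g\rangle .$$
The first term on the right is at least $c$. For small $\rho$, the inner product therefore has absolute value at least $c/4$. But $\sum_i\langle x_i-\hat\mu_{b'},g\rangle^2\le Cn\|g\|^2\le C\rho n$, so there are at most $C\rho n$ such samples. ∎

### D.4 Proof of Lemma 2.4

Let $Z_j^+$ contain the samples outside $F_j$ whose ordinary displacement over $[t_j,t_{j+1}]$ exceeds $\epsilon_n^{1/5}$. This set does not depend on $(I,J)$. Omitting $x_I,x_J$ changes any other sample's displacement by $O(\sqrt{\log n/n})$, so $Z_j\subset Z_j^+$. Lemmas 2.1 and 2.3 give
$$\sum_j|F_j|\le Cn,\qquad\max_j|H_j|=o(n),\qquad\sum_j|Z_j^+|=o(n).$$
In particular, with high probability neither $I$ nor $J$ lies in any $Z_j^+$.

**(a)** Define $N^+$ like $N$, with $Z_j^+$ in place of $Z_j$, and add the residue classes of $I$ and $J$ modulo $\lceil\log n\rceil$. Then $N\cup\{I,J\}\subset N^+$, and
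$$\mathbb E\big[|N^+|\ \big|\ X\big]\le o(n)+\frac2n\sum_j|F_j|\big(2|H_j|+|Z_j^+|\big)=o(n).$$

**(b)** Suppose the two runs agree through time $t\le h$. We show that every sample has the same nearest-centroid index in both runs at time $t$.

If $t$ is a checkpoint, the cluster sums are unchanged and lie in $U$. All distances to centroids are then unchanged. Otherwise $t$ lies inside a quiet interval $[t_j,t_{j+1}]$, and there are three cases.

1. *The pair meets $F_j$.* Then $x_l'=Qx_l$ for every $l\in H_j\cup Z_j\cup\{I,J\}$. Each sum at time $t$ is a checkpoint sum plus signed samples from $F_j$, so it is also replaced by its image under $Q$. These samples therefore keep their distances to the centroids. Any other sample is not marginal at $t_j$. In both runs its displacement is at most $2\epsilon_n^{1/5}+C(\sqrt{\log n}+R)/\sqrt n$, and Lemma 2.3(a) applies.

2. *The pair misses $F_j$ but meets $H_j$.* The sums are unchanged. They lie in $U$ because $F_j\subset N$. All distances are unchanged.

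3. *The pair misses $H_j$.* The sums are unchanged, so only $I$ and $J$ need checking. They are not marginal at $t_j$. By (6), their displacements before and after the rotation are at most $\epsilon_n^{1/5}+CR\sqrt{\epsilon_n}\le\epsilon_n^{1/10}$. Lemma 2.3(a) applies.

The active sets also agree, so the runs agree through time $h+1$. This fixes $h$, the checkpoints and the $F_j$. Marginality at a checkpoint depends only on inner products with the checkpoint sums, so the $H_j$ are unchanged. The $Z_j$ do not involve $x_I,x_J$. Hence $N$ is unchanged.

**(c)** The upper bound follows from (3). For the lower bound we construct a short vector that is orthogonal to $U$ but not to $\Delta$.

Assume $|N^+|\le\eta_nn$. Let $x_l^\#$, for $l\in N^+$, be the rows of $G_{N^+N^+}^{-1}X_{N^+}$. They form the basis dual to these samples. By (3), their Gram matrix is $(\mathrm{Id}+o(1))/d$ in operator norm. Let $\mathcal V$ be spanned by the indicators of $A\setminus N^+$, for cells $A$. Then
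$$\sum_{l\in N^+}\|P_{\mathcal V}Xx_l^\#\|^2\le 2\dim\mathcal V\,\|X\|^2/d\le(\log n)^C .$$
Given the data, $N^+$ has at most $(\log n)^C$ possible values. Across all of them, only $o(n)$ indices have $\|P_{\mathcal V}Xx_l^\#\|>n^{-1/10}$. With high probability $I$ and $J$ are not among these.

Put $g_0=x_I^\#-x_J^\#$ and $\mathcal W=\mathbb R^{N^+}\oplus\mathcal V$. Then $P_{\mathcal W}Xg_0$ is within $2n^{-1/10}$ of $e_I-e_J$. By (5), there is $g$ with
$$P_{\mathcal W}Xg=e_I-e_J,\qquad\|g-g_0\|\le2n^{-0.59}.$$
Every generator of $U$ has the form $X^\top v$ with $v\in\mathcal W$ and $v_I=v_J$. Thus $g\perp U$. Also $\langle g,\Delta\rangle=\sqrt2$ and $\|g\|^2=(2+o(1))/d$. Cauchy–Schwarz completes the proof. ∎

### D.5 Proof of Lemma 2.6

**Step 1: the conditional law.** Let $W$ be the column space of $P_U^\perp M$. By blindness, $\dim W=K-1$ with high probability. Put
$$w=P_W\Delta,\qquad\varrho=\|P_U^\perp\Delta\|,\qquad\beta=M(\zeta_I-\zeta_J)/\sqrt2,$$
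and write
$$\Delta=P_U\Delta+w+\sqrt{\varrho^2-\|w\|^2}\;\vartheta .$$
Here $\vartheta$ is a unit vector in $(U\oplus W)^\perp$. This space has dimension $d_0=d-o(n)$.

Let $\mathcal H$ record everything except $w$ and the order of the two labels. That is, $\mathcal H$ consists of:

* $M,I,J$, the assignments $z^0,\dots,z^{h+1}$, and $N$;
* the other samples and labels, $x_I+x_J$, and the unordered pair $\{\zeta_I,\zeta_J\}$;
* $P_U\Delta$, $\varrho$ and $\vartheta$.

For fixed values of the pair, the assignments and $N$, the spaces $U$ and $W$ do not depend on $\Delta$. The probability of drawing the pair is also fixed. The two labels have the same prior, because $z_I^0=z_J^0$. Polar coordinates now show that the density of $(w,\beta)$ given $\mathcal H$ is proportional to $\mathbf 1_{\mathcal A}(w)\varphi(w,\beta)$, where
$$\varphi(w,\beta)=e^{\langle P_U\Delta,\beta\rangle+\langle w,\beta\rangle}\big(1-\|w\|^2/\varrho^2\big)_+^{(d_0-2)/2}. \tag{7}$$
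The two label orders give opposite values of $\beta$. The set $\mathcal A$ consists of those $w$ that reproduce the recorded assignments and $N$.

**Step 2: the constraint is negligible.** We have $\max_i\|M^\top x_i\|=O(\sqrt{\log n})$ with high probability. Therefore
$$\|w\|\le C\|M^\top\Delta\|+C\|P_UM\|\,\|\Delta\|=o(\sqrt n).$$
On $\|w\|\le3\varrho/4$, the map $w\mapsto\Delta$ is 2-Lipschitz. Changing $w$ acts on $x_I,x_J$ by an orthogonal map that fixes $U$. By Lemma 2.4, with high probability $\mathcal A$ contains the ball of radius $R/2$ about the actual $w$.

Work on the event that $\varrho^2/d$ and $d_0/d$ are close to $1$ and $\|M\|\le2$. Let $u$ be a large constant. On $\|w\|\ge u$, the map $w\mapsto w-w/\|w\|$ is injective, has Jacobian at least $2^{-K}$, and multiplies $\varphi$ by at least $e^{u/4}$. So the conditional probability that $\|w\|\ge u$ and that $\mathcal A$ contains the unit ball about $w$ is at most $2^Ke^{-u/4}$.

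Thus $\|w\|$ is tight, and with high probability $\mathcal A$ contains the ball of radius $R/4$ about zero. The last factor in (7) tends to $e^{-\|w\|^2/2}$ and is bounded by $e^{-\|w\|^2/4}$. Up to total variation $o(1)$, the conditional law is therefore the following:
$$\beta\text{ has weight proportional to }e^{\langle P_U\Delta,\beta\rangle},\qquad w\mid\beta\sim N(P_W\beta,\mathrm{Id}_W). \tag{8}$$

**Step 3: the two orders are equally likely.** Put $g_i=M^\top\xi_i$ and $Y=M^\top P_U\Delta$. By blindness,
$$(g_I-g_J)/\sqrt2=Y+M^\top(w-P_W\beta)+o(1).$$
The vector $Y$ is $\mathcal H$-measurable. By (8), the second term is asymptotically standard Gaussian in $\mathbb R^{K-1}$ and independent of $\mathcal H$. On the other hand, the rule for drawing $(I,J)$ gives exactly
$$\tfrac12\,\mathbb E\|g_I-g_J\|^2=K-1-\frac1n\,\mathbb E\sum_A|A|\,\|\bar g_A\|^2 .$$
Hence $Y$ is tight. The Gaussian term alone has second moment $K-1$. Applying Fatou's lemma along weakly convergent subsequences gives
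$$Y=o(1),\qquad\sum_A|A|\,\|\bar g_A\|^2=o(n). \tag{9}$$
In particular $\langle P_U\Delta,\beta\rangle=o(1)$, so the weights in (8) are asymptotically equal.

**Step 4: the exchange.** Given $\mathcal H$, propose to swap the two labels and replace $w$ by $w-2P_W\beta$. This is a volume-preserving involution. Accept it with the Metropolis probability for the exact conditional density. If $I=J$ or the coordinates above degenerate, make no change. The resulting datasets are exchangeable.

The involution preserves the law (8) when the weights are equal, so it is accepted with probability $1-o(1)$. Since $w$ is tight and $P_U\beta=o(1)$, we then have $\Delta'=\Delta-2\beta+o(1)$. The noise difference $\xi_I-\xi_J=\sqrt2(\Delta-\beta)$ changes by $o(1)$, and $\xi_I+\xi_J$ is unchanged. This proves (a).

**Step 5: balance.** Each $\bar x_A$ lies in $U$, so
$$\sum_A|A|\,\|M^\top\bar x_A\|^2\le\|XP_UM\|_F^2=o(n).$$
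Since $M^\top\bar x_A=M^\top M\bar\zeta_A+\bar g_A$, (9) proves (b) for the cells.

Let $A^+(i)$ be the refined cell of $i$, and consider the bounded variable $\langle\bar\zeta_{A^+(I)}-\bar\zeta_{A^+(J)},\zeta_I-\zeta_J\rangle$. The exchange preserves the refined cells. Those of $I$ and $J$ have at least $\sqrt n$ elements with high probability. The variable therefore changes sign under the exchange, up to $o(1)$, and its mean is $o(1)$. That mean equals
$$\frac2n\,\mathbb E\sum_A\sum_{A^+\subset A}|A^+|\,\|\bar\zeta_{A^+}-\bar\zeta_A\|^2 .$$
This proves (b) for the refined cells. ∎

### D.6 Proof of Proposition 2.7

We first study an approximation to the posterior of $M$ given a small set $T$ of samples. Put $f(u)=\log\sum_\ell e^{\langle\omega_\ell,u\rangle}$ and $d_T=d+s|T|/K$. Define
$$\pi(M)\propto\exp\Big(-\frac{d_T}2\|M\|_F^2+\sum_{i\in T}f(M^\top x_i)\Big).$$
This measure is invariant under the symmetries of the simplex, which have no common nonzero fixed vector. Hence
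$$\mathbb E_\pi M=0,\qquad\mathbb E_\pi\nabla f(M^\top x_i)=0. \tag{10}$$

**Lemma D.2.** Let $\delta$ be a sufficiently small constant. Suppose $|T|\le(k+2)\delta n$ and $\|G_{TT}/d-\mathrm{Id}\|\le\delta^{1/4}$. Then $\pi$ satisfies LSI($C/n$). Moreover, for every smooth positive density $\nu$ and every $\lambda$-Lipschitz function $F$,
$$\mathbb E_\nu F^2\le2\,\mathbb E_\pi F^2+C\lambda^2\Big(\frac1n+\frac1{n^2}\mathbb E_\nu\Big\|\nabla\log\frac\nu\pi\Big\|_F^2\Big). \tag{11}$$

*Proof.* We follow [14]. The part of $M$ orthogonal to the samples in $T$ is an independent Gaussian with variance $1/d_T$. The remaining part is a $\sqrt{2/d}$-Lipschitz image of $u=X_TM$. It suffices to prove LSI($C$) for $u$.

The density of $u$ is proportional to $\exp(-\frac12\langle u,\mathsf Au\rangle+\sum_if(u_i))$, where $\mathsf A=d_TG_{TT}^{-1}$. We have $\|\mathsf A-\mathrm{Id}\|\le\eta:=C\delta^{1/4}$. Write $\mathsf A=(1+2\eta)\mathrm{Id}-\mathsf B$, so that $\eta\,\mathrm{Id}\preceq\mathsf B\preceq3\eta\,\mathrm{Id}$. Expressing $e^{\langle u,\mathsf Bu\rangle/2}$ as a Gaussian integral makes the law of $u$ a mixture of the product measures
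$$\pi_g(u)=Z(g)^{-1}\prod_i\exp\big(-\tfrac{1+2\eta}2\|u_i\|^2+\langle g_i,u_i\rangle+f(u_i)\big).$$
The mixing density $\chi(g)$ is proportional to $Z(g)e^{-\langle g,\mathsf B^{-1}g\rangle/2}$.

Each factor of $\pi_g$ is a mixture of $K$ Gaussians whose means lie in a ball of radius $\sqrt s$. By Facts 3 and 4, $\pi_g$ satisfies LSI($C_0$), uniformly in $g$ and small $\delta$. Thus $\nabla^2\log Z\preceq C_0\,\mathrm{Id}$, and $\chi$ satisfies LSI(1) once $1/(3\eta)\ge C_0+1$.

Linear functions of $u$ are sub-Gaussian under $\pi_g$. The variational formula for entropy therefore gives
$$\Big\|\nabla_g\sqrt{\mathbb E_{\pi_g}\phi^2}\Big\|^2=\frac{\|\operatorname{Cov}_{\pi_g}(\phi^2,u)\|^2}{4\,\mathbb E_{\pi_g}\phi^2}\le\frac{C_0}2\operatorname{Ent}_{\pi_g}(\phi^2)\le C_0^2\,\mathbb E_{\pi_g}\|\nabla\phi\|^2 ,$$
where matrices are treated as vectors. The decomposition $\operatorname{Ent}(\phi^2)=\mathbb E_\chi\operatorname{Ent}_{\pi_g}(\phi^2)+\operatorname{Ent}_\chi(\mathbb E_{\pi_g}\phi^2)$ now yields LSI($C_0+C_0^2$).

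For (11), the log-Sobolev inequality gives $\mathrm{KL}(\nu\|\pi)\le\frac Cn\mathbb E_\nu\|\nabla\log(\nu/\pi)\|_F^2$. It also gives $\mathbb E_\pi\exp(cn(F-\mathbb E_\pi F)^2/\lambda^2)\le2$. Combine these by the variational formula for entropy. ∎

We now prove the proposition. Write $h=h_p$ and $h^*=h_{p+1}$. We will choose $\delta$ small, and then $\gamma$ small in terms of $\delta$. The constants $C$ depend on neither.

**Step 1: the revealed information.** Draw a pair $(I^*,J^*)$ for the horizon $h^*$, as a fixed function of its cells and of independent uniform variables. Let $N^*$ and $U^*$ be its neighbors and subspace.

Put $r=\gamma^{1/10}$, and draw independent thresholds $\theta_i\in[0,r]$ with
$$\Pr(\theta_i>u)=(1-u/r)^3,\qquad\text{so that}\qquad\mathbb E(r-\theta_i)^{-2}=3/r^2 .$$
We call the thresholds and the uniform variables *auxiliary*.

In the *quiet case*, $h^*>h$ and $[h,h^*]$ is $\gamma$-quiet. In this case put $D_i=D_{h,h^*}(x_i)$. Let $T_1$ contain the samples that are $\gamma$-marginal at $h$, move in $[h,h^*]$, or have $D_i\ge\theta_i$. In the other case $h^*\le h+1$, and we put $T_1=\emptyset$.

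Let $T_0=T_1\cup N^*\cup\{I^*,J^*\}$. With high probability at most $4\gamma^{1/10}n$ thresholds lie below $\gamma^{1/5}$. By Lemmas 2.3 and 2.4(a), for small $\gamma$ we have $|T_0|\le\delta^2n$ with high probability.

Form $T$ by adding to $T_0$ every refined cell $A^+\subset A$ of the horizon $h$ for which
$$|A^+|<\delta|A|\qquad\text{or}\qquad|A^+\cap T_0|>\delta|A^+| .$$
Then $|T|\le(k+2)\delta n$ with high probability. For each remaining refined cell, call $B=A^+\setminus T$ a *block*. Every block satisfies $|A|/|B|\le2/\delta$.

Let $\mathcal G$ record $h,h^*$, the assignments through time $\max(h^*,h+1)$, the objects $I^*,J^*,N^*,T,X_T$, and the block sums $\sum_{i\in B}x_i$. It is a function of $X$ and the auxiliary variables. Each block lies within one cell of the horizon $h^*$. Hence $\mathcal G$ determines $U^*$.

Let $\mathcal E$ be the event that $T$ satisfies the assumptions of Lemma D.2, that there are at most $\sqrt n$ refined cells, and that $\dim U^*\le\eta_nn$. This event is $\mathcal G$-measurable and has probability $1-o(1)$. Let $\nu$ be the density of $M$ given $\mathcal G$, and define
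$$v=\frac{\mathbf 1_{\mathcal E}}n\nabla\log\frac\nu\pi(M),\qquad\mathcal I=\mathbb E\|v\|_F^2 .$$

**Step 2: three quantities controlled by $\mathcal I$.** Define
$$m=\frac1n\max_{a,\ h\le t\le h^*}\|M^\top(\Sigma_a^t-\Sigma_a^h)\|,\qquad\Gamma^2=\frac1n\sum_{A^+}|A^+\cap T|\,\|\bar\zeta_{A^+\cap T}\|^2,$$
with $m=0$ outside the quiet case. We claim that
$$\mathbb E\|P_{U^*}M\|_F^2\le C\mathcal I+o(1),\qquad\mathbb Em^2\le C\gamma\,\mathcal I+o(1),\qquad\mathbb E\Gamma^2\le C\mathcal I+o(1). \tag{12}$$
Each bound follows from (11), applied given $\mathcal G$ on $\mathcal E$.

The function $\|P_{U^*}M\|_F$ is 1-Lipschitz. By (10), its second moment under $\pi$ is at most $C\dim U^*/n=o(1)$.

The function $m$ involves at most $Cn$ distinct vectors $(\Sigma_a^t-\Sigma_a^h)/n$. They are $\mathcal G$-measurable and have norm at most $C\sqrt\gamma$. So $m$ is $C\sqrt\gamma$-Lipschitz, and $\mathbb E_\pi m^2\le C\log n/n$ by (10) and sub-Gaussianity.

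For $\Gamma$, condition on $X$, $M$ and the auxiliary variables. The labels are then independent. Their priors are nearly uniform and $M^\top M=\mathrm{Id}+o(1)$, so Bayes' rule gives
$$\max_i\big\|\mathbb E[\zeta_i\mid X,M]-\nabla f(M^\top x_i)\big\|=o(1). \tag{13}$$
Let $\tilde\Gamma$ be $\Gamma$ with $\nabla f(M^\top x_i)$ in place of $\zeta_i$. There are at most $\sqrt n$ refined cells on $\mathcal E$, so $\mathbb E(\Gamma-\tilde\Gamma)^2=o(1)$. Moreover, $\tilde\Gamma$ is the norm of a $C$-Lipschitz vector function of $M$ with at most $K\sqrt n$ coordinates. Under $\pi$, each coordinate has mean zero and variance at most $C/n$. This proves (12).

It remains to show that $\mathcal I\to0$.

**Step 3: the posterior score.** Given $(X,\zeta)$ and the auxiliary variables, $M$ is Gaussian, and the gradient of its log-density is $-dM+\sum_i\xi_i\zeta_i^\top$. The density $\nu$ is a mixture of these Gaussians. Differentiating the mixture gives $nv=\mathbf 1_{\mathcal E}\,\mathbb E[\mathcal R\mid\mathcal G,M]$, where $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathcal R_4$ and
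$$\begin{aligned}
\mathcal R_1&=\sum_{i\in T}x_i\big(\zeta_i-\nabla f(M^\top x_i)\big)^\top,&\mathcal R_2&=-M\sum_{i\in T}\Big(\zeta_i\zeta_i^\top-\frac sK\mathrm{Id}\Big),\\
\mathcal R_3&=\sum_B|B|\,\bar\xi_B\bar\zeta_B^\top,&\mathcal R_4&=\sum_B\frac1{2|B|}\sum_{i,j\in B}(\xi_i-\xi_j)(\zeta_i-\zeta_j)^\top .
\end{aligned}$$
In particular $v$ has bounded moments of all orders, and $\mathcal I=\mathbb E\langle v,\mathcal R\rangle/n$.

By (13), $\mathcal R_1$ contributes $o(1)$. By (2), with high probability
$$\|\mathcal R_2\|_F\le C\sqrt{n|T|}\,\Gamma\le C\sqrt\delta\,n\Gamma .$$
For a block, the label sum over $B$ is the sum over $A^+$ minus the sum over $A^+\cap T$, and $|A^+\cap T|\le\delta|A^+|$. Lemma 2.6(b) therefore gives
$$\sum_B|B|\,\|\bar\zeta_B\|^2\le o(n)+4\delta n\Gamma^2 .$$
Hence $\|\mathcal R_3\|_F\le C\sqrt\delta\,n\Gamma+o(n)$. By Cauchy–Schwarz and (12),
$$\mathcal I\le C\sqrt\delta\,\mathcal I+\frac1n\mathbb E\langle v,\mathcal R_4\rangle+o(1). \tag{14}$$

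**Step 4: when the exchange preserves $\mathcal G$.** Draw $(I,J)$ for the horizon $h$, and draw the second dataset of Lemma 2.6. Do both independently of the auxiliary variables, and use the same auxiliary variables for the two datasets.

Let $\mathcal S$ be the event that the labels are swapped, that $\xi_I,\xi_J$ change by at most $\eta_n$, and that $\mathcal G$ is the same in both datasets. This event is symmetric in the two datasets. Put $m^+=Cm+\eta_n$.

*Claim.* Outside an event of probability $o(1)$, if $I,J$ lie in one block and $\mathcal S$ fails, then we are in the quiet case and
$$D_i<\theta_i\le D_i+m^+\qquad\text{for }i=I\text{ or }i=J. \tag{15}$$

To prove the claim, assume the high-probability conclusions of Lemmas 2.3 and 2.6(a). Assume also that $I,J\notin N^*\cup\{I^*,J^*\}$ in both datasets. This has probability $1-o(1)$ in the first dataset because $I$ and $J$ are uniform, and in the second by exchangeability. Let $I,J$ lie in one block.

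Consider the quiet case, and suppose (15) fails. Since $I,J\notin T$, this means $\theta_i>D_i+m^+$ for both. We have $x_I'-x_I=M(\zeta_J-\zeta_I)+(\xi_I'-\xi_I)$. Along the original run, $x_I'$ therefore has displacement at most $D_I+m^+<\theta_I\le\gamma^{1/10}$. It is not $\gamma$-marginal at $h$, because its inner products with the sums at $h$ are those of $x_I$. The same holds for $J$.

By Lemma 2.3(a), $x_I',x_J'$ have the same nearest centroids as $x_I,x_J$ throughout $[h,h^*]$. The two samples stay in a common cluster, so the centroids are unchanged. By induction the runs agree through $h^*+1$, and $h^*$ and $T_1$ are unchanged. Outside the quiet case, $h^*$ and the recorded assignments agree directly by Lemma 2.6(a).

In either case the new checkpoints, their cluster sums, and $(I^*,J^*)$ agree. So do the sets $F_j$ and $H_j$ of the horizon $h^*$, except possibly for the membership of $I,J$. A set $Z_j$ enters $N^*$ only if $I^*$ or $J^*$ lies in $F_j$. Then $F_j\subset N^*\cup\{I^*,J^*\}$, so $I,J\notin F_j$. Such a $Z_j$ is also unchanged outside $\{I,J\}$.

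Hence $N^*$ agrees, and so do $T$ and $X_T$. The block sums agree because $I,J$ share a block. This proves the claim.

**Step 5: contraction.** If $I,J$ lie in the same block $B\subset A$, define
$$\Psi=\frac{|A|}{2|B|}\big\langle\xi_I-\xi_J,\ v(\zeta_I-\zeta_J)\big\rangle,$$
and otherwise put $\Psi=0$. A given pair in $A$ is drawn with probability $1/(n|A|)$. Hence
$$\mathbb E\Psi=\frac1n\mathbb E\langle v,\mathcal R_4\rangle,\qquad\mathbb E\Psi^2\le\frac{C}{\delta^2n}\mathbb E\|\Xi v\|_F^2\le\frac C{\delta^2}\mathcal I+o(1).$$
Let $\Psi'$ be the same variable for the second dataset. On $\mathcal S$, the matrix $v$ is the same in both, so $|\Psi+\Psi'|\le C\eta_n\|v\|/\delta$. Exchangeability gives $\mathbb E[\Psi\mathbf 1_{\mathcal S}]=o(1)$.

To bound the contribution of (15), condition on the first dataset, $M$, both pairs, and all the indicators $\mathbf 1(\theta_i>D_i)$. This determines $\Psi$ and $m^+$. If $\theta_i>D_i$, the conditional probability that $\theta_i\le D_i+m^+$ is
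$$1-\Big(1-\frac{m^+}{r-D_i}\Big)_+^3\le\frac{3m^+}{r-D_i}\le\frac{3m^+}{r-\theta_i}.$$
The thresholds are independent of $(m^+,I,J)$. The claim, Cauchy–Schwarz and (12) therefore give
$$\mathbb E\Psi\le\frac{6\sqrt3}{r}\sqrt{\mathbb E\Psi^2\ \mathbb E(m^+)^2}+o(1)\le\frac{C\gamma^{2/5}}\delta\,\mathcal I+o(1).$$
Substituting into (14),
$$\mathcal I\le C\big(\sqrt\delta+\gamma^{2/5}/\delta\big)\mathcal I+o(1).$$
Choose $\delta$, and then $\gamma$, so that the coefficient is at most $1/2$. These choices do not depend on $p$. Then $\mathcal I\to0$, and the first bound in (12) shows that the algorithm is blind at $h^*$. ∎

## E Additional Analysis

### E.1 Dimensions Much Larger than the Sample Size

**Proposition E.1.** Let $d/n\to\infty$ and $\lambda:=n\tau^2/\sigma^2\le\Lambda$. From a partition initialization, the algorithm makes $o(n)$ reassignments in total. Hence $\sup_t\operatorname{Adv}(z^t)\to0$ in probability.

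*Proof.* Put $\tilde\zeta=\zeta/\sqrt s$. Fact 1 and $\|\Xi M\|=O(\sqrt n)$ give
$$G/d=\mathrm{Id}+\frac\lambda n\tilde\zeta\tilde\zeta^\top+o(1)$$
in operator norm. Let $n\phi_t$ be the number of reassignments up to time $t$. While $\phi_t\le1/(4k)$, all clusters have size at least $n/(2k)$, and their averages of $\tilde\zeta$ have norm at most $C\phi_t+o(1)$. The total decrease in the loss is then at most $d(C\phi_t^2+o(1))$.

Since $G\succeq(d/2)\mathrm{Id}$, the calculation in Appendix D.2 shows that the decrease is at least $d\phi_t/2$. So at every time, either $\phi_t\le\eta_n$ or $\phi_t\ge c$.

Suppose $\phi_t\le\eta_n$, and put $g=\mathbf 1_{S_a}/n_a-\mathbf 1_{S_b}/n_b$. Then $\|Gg-dg\|=o(d/\sqrt n)$, uniformly in $t$. A sample $i\in S_a$ moves to $S_b$ only if
$$2\langle x_i-\hat\mu_a,\hat\mu_a-\hat\mu_b\rangle\le-\|\hat\mu_a-\hat\mu_b\|^2\le-d/n .$$
These inner products are the centered entries of $Gg$ on $S_a$, where $g$ is constant. Thus only $o(n)$ samples move, and $\phi_{t+1}<c$. By induction, $\phi_t\le\eta_n$ for all $t$. ∎

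### E.2 Hartigan's Algorithm

Hartigan's algorithm activates one sample $x$ at a time. If $x$ is in cluster $b$, it is assigned to the cluster that minimizes a weighted squared distance. The weight is $n_a/(n_a+1)$ for $a\ne b$, and $n_b/(n_b-1)$ for $a=b$.

**Proposition E.2.** Assume (1), and fix $\kappa>0$. Run Hartigan's algorithm from a partition initialization, with any schedule. Stop after $n/\kappa$ reassignments, or when a cluster has fewer than $\kappa n$ samples. Then $\sup_t\operatorname{Adv}(z^t)\to0$ in probability over the stopped run.

*Proof.* Let the constants depend on $\kappa$. Stopping is a valid schedule, and it bounds the total movement by $C$. This replaces Lemma 2.1.

For a sample or a rotated sample in cluster $b$, the weighted squared distance to cluster $a$ is
$$\|x-\hat\mu_a\|^2+\alpha_{ab}+O\big(\sqrt{\log n/n}\big),$$
where $\alpha_{bb}=d/n_b$ and $\alpha_{ab}=-d/n_a$ for $a\ne b$. Replace the first condition of Definition 2.2 by the condition that, for some $b$, two of the values $\|x-\hat\mu_a\|^2+\alpha_{ab}$ are within $\rho$ of each other.

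For partitions with cluster sizes at least $\kappa n/2$, the Gaussian density bound in Appendix D.3 proves Lemma 2.3(c), because the shifts are deterministic given the partition. In an $\epsilon$-quiet interval the shifts change by $O(\epsilon)$, and the error term is negligible at both scales $\epsilon_n$ and $\gamma$. So Lemma 2.3(a) holds for the preferred cluster, for each value of $b$. Lemma 2.3(b) is unchanged.

The remaining proofs use only one further property of the update rule: a sample's decision is determined by the current assignment and its distances to the centroids. Hartigan's rule has this property. ∎
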